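\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Into How Many Pieces Can a Union of Balls Cut\\ an Intersection of Balls in Dimension Three?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K(p,q)$ be the largest number of connected components left when a union of $q$ balls is removed from an intersection of $p$ balls in $\R^3$, the radii being arbitrary. Runge's sequential covering test needs one point in each of these components. We prove that $K(p,q)=2pq+O(q^2)$. When $q=o(p)$, this matches to leading order the worst-case number of vertices of the $q$ polyhedra that the sequential test is meant to avoid. For $N=p+q$ and $p\le 2N/5$ we prove that $K(p,q)\ge \frac25N^2-O(N^{3/2})$, while the Upper Bound Theorem gives $\frac12N^2+O(N)$. The same construction yields a union of $N$ balls in $\R^3$ with $\frac25N^2-O(N^{3/2})$ voids. The best earlier constant known to us is $\frac14$, obtained by Edelsbrunner and Pach with congruent balls. For balls of unequal radii, the gain of a factor $\frac85$ extends to every odd dimension greater than three.
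\end{abstract}

\noindent Keywords: ball covering problem, union of balls, voids, connected components, Upper Bound Theorem, computational geometry.

\medskip
\noindent MS classification: 52C45, 52C17, 52B05, 68U05.

\section{Introduction}

\subsection{Problem description}

Let $\cI$ be an intersection of $p\ge1$ open balls and $\cU$ a union of $q\ge1$ closed balls in $\R^3$. Runge \cite{Runge} gave an exact method for deciding whether $\cI\setminus\cU$ is empty. We ask how fragmented this set can be. We write $N=p+q$ and denote by $K(p,q)$ the maximum number of connected components of $\cI\setminus\cU$ over all centers and radii.

A \emph{void} of a union of closed balls is a bounded component of its complement. We denote by $\nu_n(N)$ the maximum number of voids of a union of $N$ balls in $\R^n$. The two problems are related: an inversion whose center lies inside exactly $p$ of the $N$ balls turns the voids into components of a set $\cI\setminus\cU$.

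Both $K(p,q)$ and $\nu_3(N)$ are at most $N^2/2+O(N)$. The standard examples use two groups of balls and have about one void for each pair of balls taken from different groups. This gives about $pq$ components, and never more than about $N^2/4$. We show that such examples are not extremal:
\begin{align}
&K(p,q)=2pq+O(q^2)&&\text{for all }p,q\ge1,\label{res1}\\
&K(p,q)\ge\tfrac25N^2-O(N^{3/2})&&\text{for }1\le p\le 2N/5,\label{res2}\\
&\nu_3(N)\ge\tfrac25N^2-O(N^{3/2}).\label{res3}
\end{align}
The implied constants are absolute. Estimate (\ref{res1}) determines $K(p,q)$ asymptotically when $q=o(p)$. We do not know whether the constant $2/5$ is optimal.

\subsection{Proposed solution}

We describe each ball by the two chords that it cuts on two skew lines, one in the plane $z=0$ and one in the plane $z=1$. There are three kinds of balls. \emph{Floors} are close to the half-space $z\le0$, \emph{ceilings} are close to the half-space $z\ge1$, and \emph{plugs} are close to a ball of diameter $1$ touching both planes. The balls are arranged in successive layers, and the floors and ceilings of a layer are much flatter than those of the earlier layers.

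Floors and ceilings together create about one void per pair, as in the two-group examples. The gain comes from the plugs. On the first line, the chord of a plug joins the chords of two floors, and this creates about two voids for every floor of a later layer. On the second line, the same plug joins two ceilings, with the same effect. With $2N/5$ floors, $2N/5$ ceilings and $N/5$ plugs, the three contributions are
$$\tfrac{4}{25}N^2+\tfrac{3}{25}N^2+\tfrac{3}{25}N^2=\tfrac25N^2 .$$
The difficulty is that two balls with consecutive chords on one line must satisfy an exact relation involving their chords on the other line. We meet all these relations at once with a linear recursion.

\subsection{Outline}

Section \ref{S2} gives a criterion for four balls to enclose a void. Section \ref{S3} builds the configuration and counts its voids. Section \ref{S4} contains the upper bounds and the main theorem. Higher odd dimensions are treated in Appendix \ref{App}.

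\subsection{Motivation}

Sets of the form $\cI\setminus\cU$ appear in pruned dynamic programming for multivariate changepoint detection, where a candidate changepoint is discarded once its set becomes empty \cite{PRR,Runge}. The main algorithm of \cite{Runge} attaches a polyhedron to each of the $q$ balls of the union and, when necessary, enumerates its vertices. In dimension three, this amounts to fewer than $2q(p+q)$ vertices in total.

For sequential use, \cite[Appendix A]{Runge} proposes an alternative with a single polyhedron, which requires one point in each component of $\cI\setminus\cU$. The number of components is identified there as the drawback of the method, and no general estimate is given for it. By (\ref{res1}), when $q=o(p)$ the number of points required can be asymptotically as large as the full vertex bound of the main algorithm. Our examples are general families of balls and are not derived from a time series.

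\subsection{Bibliographical review}

Quadratic upper bounds follow from the lifting of balls to half-spaces \cite{Aurenhammer} and from McMullen's Upper Bound Theorem \cite{McMullen}. Br\"onnimann and Devillers \cite{BD} showed that the boundary of a union of unit balls in $\R^3$ can have quadratic complexity even when the balls share a point. Such a union has no void.

The closest earlier result is due to Edelsbrunner and Pach \cite{EP}. Following Lenz's multipartite construction for repeated distances, they found $N=2m+2$ congruent balls in $\R^3$ with $m^2$ voids, and $N$ congruent balls in $\R^{2k-1}$ with $(1-o(1))(N/k)^k$ voids. This settles the order of magnitude. We know of no better leading constant in odd dimension, even for arbitrary radii. Our construction relies on very unequal radii, so it does not improve their bound for congruent balls.

One might hope to attain the upper bound with a $4$-polytope dual to a cyclic polytope, placed so that its vertices avoid a sphere while its edges cut it. Chen and Padrol \cite{CP} proved that no such placement exists, in their strong sense, when the number of facets is large.

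Two ingredients of our construction have familiar analogues. Points on two skew lines are the classical source of Delaunay triangulations of quadratic size. Successive scales and alternating signs are standard in the deformed products studied by Amenta and Ziegler \cite{AZ}.

\section{Balls on two skew lines}
\label{S2}

\subsection{Chords and junctions}

We fix the lines $\cX=\{y=0,\ z=0\}$ and $\cY=\{x=0,\ z=1\}$, parametrized by $x$ and $y$. Given intervals $[a,a']$ and $[b,b']$, possibly reduced to points, we set
$$f(x)=(x-a)(x-a')=x^2-\alpha x+\beta,\qquad g(y)=(y-b)(y-b')=y^2-\gamma y+\delta,$$
and
\begin{equation}\label{F}
\begin{aligned}
F(x,y,z)&=x^2+y^2-z(1-z)-\alpha x-\gamma y+\beta(1-z)+\delta z\\
&=f(x)+y^2+z^2-\gamma y+(\delta-\beta-1)z .
\end{aligned}
\end{equation}
The set $\{F\le0\}$ is a closed ball which meets $\cX$ in $[a,a']$ and $\cY$ in $[b,b']$. We call these intervals its \emph{$\cX$-chord} and \emph{$\cY$-chord}, and we identify the ball with $F$. Every chord that we use either has two endpoints of the same sign or equals $\{0\}$. Hence $\beta,\delta\ge0$ throughout.

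The isometry $(x,y,z)\mapsto(y,x,1-z)$ exchanges the two lines, and exchanges $(\alpha,\beta,f)$ with $(\gamma,\delta,g)$. Everything in this section is stated for $\cX$ and carries over to $\cY$ by this symmetry.

If the $\cX$-chord of a ball has length $\Delta>0$, its \emph{tilt} along $\cX$ is $\gamma/\Delta$. A \emph{junction} on $\cX$ at $x_0$ is a pair of balls $F_1,F_2$ with $\cX$-chords $[x_0-\Delta_1,x_0]$ and $[x_0,x_0+\Delta_2]$ and with opposite tilts
$$\tau=\gamma_1/\Delta_1=-\gamma_2/\Delta_2 .$$
To a junction we attach the numbers $t=1+|\tau|$, $d=\min(\Delta_1,\Delta_2)$ and
\begin{equation}\label{lambda}
\lambda=1+x_0^2-\frac{\Delta_2\delta_1+\Delta_1\delta_2}{\Delta_1+\Delta_2},\qquad
\zeta=\frac{\delta_1-\beta_1-1+\lambda}{\Delta_1}.
\end{equation}

\begin{lemma}\label{pencil}
Let $s=x-x_0$, $W=s^2+y^2+z^2-\lambda z$ and $L=s-\tau y+\zeta z$. Then
$$F_1=W+\Delta_1L,\qquad F_2=W-\Delta_2L .$$
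\end{lemma}

\begin{proof}
We have $f_1(x)=s^2+\Delta_1s$ and $f_2(x)=s^2-\Delta_2s$. By (\ref{F}), only the coefficient of $z$ in $F_2$ remains to be checked. The required identity is
$$\Delta_2(\delta_1-\beta_1-1+\lambda)+\Delta_1(\delta_2-\beta_2-1+\lambda)=0 .$$
It follows from (\ref{lambda}), because $\Delta_2\beta_1+\Delta_1\beta_2=(\Delta_1+\Delta_2)x_0^2$.
\end{proof}

When $\lambda>0$, the two spheres thus meet in a circle which lies above the plane $z=0$ and touches it at $(x_0,0,0)$. We now cut this circle near the point of contact with two very flat balls.

\subsection{A void from a junction and a step}

A \emph{step} of ratio $M$ for $\cX$ consists of two balls $F_3,F_4$ and a real number $u$. The endpoints $b_3,b_3',b_4,b_4'$ of the two $\cY$-chords must have the sign of $u$ and, suitably labeled, satisfy
$$1\le|b_3|,\qquad M|b_3|\le|b_3'|\le|u|\le|b_4|,\qquad M|b_4|\le|b_4'| .$$
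For $M\ge1$ it follows that
\begin{equation}\label{step}
|u|\ge M,\quad M\le|\gamma_3|\le2|u|,\quad|\gamma_4|\ge M|u|,\quad 1\le\delta_i\le\gamma_i^2/M\quad(i=3,4).
\end{equation}

\begin{proposition}\label{box}
Consider a junction $F_1,F_2$ on $\cX$, a step $(F_3,F_4,u)$ of ratio $M$, and a number $H$ such that
\begin{equation}\label{H}
\tfrac12\le\lambda\le\tfrac H5,\qquad td\ge\tfrac1H,\qquad|\zeta|\le Ht,\qquad
\max_{i=3,4}\ \max_{|x-x_0|\le d/10}t^2f_i(x)\le H .
\end{equation}
Assume that $M\ge100H^2$. Let $\mathcal O$ be the open box
$$t|s|<\frac1{10H},\qquad t^2y\ \text{ strictly between }\ \frac{2H}{\gamma_4}\ \text{ and }\ \frac{2H}{\gamma_3},\qquad0<t^2z<\frac14 .$$
Let $\theta=4\lambda/t^2$, and let $v$ be the point given by $y=\theta/u$, $z=\theta/u^2$ and $L=0$. Then:

\noindent(A) at each point of $\partial\mathcal O$, one of $F_1,\dots,F_4$ is negative;

\noindent(B) $v\in\mathcal O$, $F_1(v)>0$, $F_2(v)>0$, and the abscissa $x_v$ of $v$ satisfies $|x_v-x_0|\le2H/(Mt)$;

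\noindent(C) every ball $F$ of the form (\ref{F}) satisfies
\begin{equation}\label{value}
F(v)\ge f(x_v)+\theta\Big(\frac{g(u)}{u^2}-1\Big)-\frac{(\beta+1)\theta}{u^2}.
\end{equation}
\end{proposition}

\begin{proof}
We use the coordinates $\bar s=ts$, $\bar y=t^2y$ and $\bar z=t^2z$, in which
$$t^2W=\bar s^2+\frac{\bar y^2+\bar z^2}{t^2}-\lambda\bar z,\qquad tL=\bar s-\frac\tau t\bar y+\frac\zeta t\bar z .$$
Note that $H\ge5/2$. On the closed box we have $|s|\le d/10$, $0\le z\le1/4$ and $|\bar y|\le2H/M\le1/(50H)$.

(A) Take a point of the closed box at which $F_1\ge0$ and $F_2\ge0$. Lemma \ref{pencil} gives $W\ge0$ and $|L|\le W/d$, hence $|tL|\le Ht^2W$. Since $\lambda\ge1/2$ and $0\le\bar z\le1/4$,
$$0\le t^2W\le\bar s^2+\bar y^2-\bar z/4 .$$
Thus $\bar z\le4(\bar s^2+\bar y^2)$, and
$$|\bar s|\le|\bar y|+H\bar z+|tL|\le|\bar y|+5H(\bar s^2+\bar y^2)\le|\bar y|+\tfrac12(|\bar s|+|\bar y|).$$
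We obtain $|\bar s|\le3|\bar y|<1/(10H)$ and $\bar z\le40\bar y^2<1/4$. The point is therefore not on the faces $|\bar s|=1/(10H)$ or $\bar z=1/4$.

For the three other faces, (\ref{F}) and (\ref{H}) give
$$t^2F_i\le H+\bar y^2-\gamma_i\bar y+\delta_i\bar z\qquad(i=3,4).$$
On the face $\bar y=2H/\gamma_i$ the right-hand side is at most $-H+41\delta_i\bar y^2\le-H+164H^2/M<0$, by (\ref{step}). On the face $\bar z=0$ we have $\gamma_4\bar y\ge2H$, so that $t^2F_4\le-H+\bar y^2<0$.

(B) At $v$ we have $\bar y=4\lambda/u$, $\bar z=4\lambda/u^2$ and $\bar s=\bar y\,(\tau-\zeta/u)/t$. Since $2\le4\lambda<H$, inequalities (\ref{step}) give $2H/|\gamma_4|<|\bar y|<2H/|\gamma_3|$. They also give $0<\bar z\le H/M^2$ and $|\bar s|\le2H/M$. Hence $v\in\mathcal O$, and the bound on $x_v$ holds. As $L(v)=0$, we have $F_1(v)=F_2(v)=W(v)$. Finally $\lambda\bar z=\bar y^2/4$ and $1+\tau^2\ge t^2/2$, so
$$t^2W(v)\ge\bar y^2\Big(\frac{(\tau-\zeta/u)^2+1}{t^2}-\frac14\Big)\ge\bar y^2\Big(\frac12-\frac{2H}M-\frac14\Big)>0 .$$

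(C) In the second line of (\ref{F}), drop $y^2+z^2$ and use $-\gamma y+\delta z=\theta(g(u)/u^2-1)$.
\end{proof}

If $v$ lies outside every ball of a family containing $F_1,\dots,F_4$, then (A) shows that $v$ belongs to a void contained in $\mathcal O$. Inequality (\ref{value}) is our tool for checking this.

\section{The construction}
\label{S3}

This section is devoted to the following statement.

\begin{proposition}\label{config}
Let $w\ge1$ and $\ell,\ell'\ge w$ be integers, and let $r=\lceil\sqrt w\,\rceil$. There is a family of distinct balls in $\R^3$, made of $\ell+2r+2$ floors, $\ell'+2r+2$ ceilings and $w$ plugs, such that:

\noindent i) the union of all the balls has at least $\ell\ell'+2w(\ell+\ell')-2w^2-2rw$ voids;

\noindent ii) the union of the floors and plugs has at least $2w\ell-w^2-rw$ voids;

\noindent iii) the point $(0,0,-1)$ is interior to every floor and lies outside every other ball.
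\end{proposition}

\subsection{Floors, ceilings and plugs}

Write $w=m_1+\dots+m_r$ with $1\le m_c\le r$. There are $r$ ordinary layers and a last layer, numbered $r+1$, which has no plugs. The construction uses parameters
\begin{equation}\label{order}
3\le\kappa_1\ll\kappa_2\ll\dots\ll\kappa_{r+1}\ll\sigma_1\ll T_1\ll\sigma_2\ll T_2\ll\dots\ll\sigma_r\ll T_r\ll\sigma_{r+1}.
\end{equation}
This notation means that each parameter is large enough in terms of $w,\ell,\ell'$ and of the parameters to its left. The finitely many requirements made below all have this form.

\medskip
\noindent\textbf{Layer $c\le r$.} We omit the index $c$ from $m,\kappa,\sigma,T$ and from the two constants
$$D=10\kappa(2\kappa)^{m+2},\qquad h=\frac1{20D}.$$
The layer has floors and ceilings numbered $i=0,\dots,m+1$ and plugs numbered $i=0,\dots,m-1$. With $\varepsilon_i=(-1)^i$, their chords are as follows.
\begin{center}
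\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
&$\cX$-chord&$\cY$-chord\\\hline
floor $i$&$\varepsilon_i\,[a_i,\ a_i']$&$[b_i,\ b_{i+1}]$\\
plug $i$&$\varepsilon_i\,[a_i',\ a_i'+\xi_i]$&$-[e_i',\ e_i'+\xi_i']$\\
ceiling $i$&$-\varepsilon_i\,[\sigma^{3i+1},\ \sigma^{3i+2}]$&$-[e_i,\ e_i']$\\\hline
\end{tabular}
\end{center}
Here
\begin{equation}\label{ends}
a_i=\frac{b_{i+1}-\kappa b_i}T,\qquad a_i'=\frac{\kappa b_{i+1}-b_i}T,\qquad e_i'=e_i+\frac{\sigma^{3i+1}+\sigma^{3i+2}}T .
\end{equation}
We start from $b_0=10\kappa$, $b_1=2\kappa b_0$, $b_2=2\kappa b_1$, $e_0=h$ and $e_1=2h$. For $i=0,\dots,m-1$ in turn, we solve the linear system
\begin{equation}\label{system}
T\xi_i=(\kappa-1)(2e_i'+\xi_i'),\qquad T\xi_i'=2a_i'+\xi_i,
\end{equation}
and then set
\begin{equation}\label{rec}
b_{i+3}=\kappa b_{i+2}+T(a_i'+\xi_i),\qquad e_{i+2}=e_i'+\xi_i' .
\end{equation}
If $T^2>\kappa-1$ and $a_i',e_i'>0$, system (\ref{system}) has a unique solution, and it is positive. By induction, all these numbers are positive and $b_{i+1}>\kappa b_i$.

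By (\ref{ends}) and (\ref{rec}) we have $a_{i+2}=a_i'+\xi_i$. So plug $i$ exactly fills the gap between floors $i$ and $i+2$ on $\cX$, and the gap between ceilings $i$ and $i+2$ on $\cY$. On each line, these chords form two chains of consecutive intervals, one for each parity of $i$.

\medskip
\noindent\textbf{Layer $r+1$.} Let $\kappa=\kappa_{r+1}$ and $\sigma=\sigma_{r+1}$. For $i=0,\dots,\ell-w+1$, floor $i$ has $\cX$-chord $\{0\}$ and $\cY$-chord $[b_i,b_{i+1}]$, where $b_i=\kappa^{i+1}$. For $i=0,\dots,\ell'-w+1$, ceiling $i$ has $\cX$-chord $-\varepsilon_i[\sigma^{3i+1},\sigma^{3i+2}]$ and $\cY$-chord $\{0\}$. We put $D_{r+1}=\kappa^{\ell-w+3}$.

\begin{lemma}\label{sizes}
In a layer $c\le r$, the following hold when $T$ is large enough.

\noindent a) The $\cY$-chords of the ceilings and plugs lie in $-[h,3h/2]$ for even $i$, and in $-[2h,3h]$ for odd $i$.

\noindent b) The $\cY$-chords of the floors lie in $[\kappa,D]$.

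\noindent c) The $\cX$-chords of the floors and plugs have length at least $h/T$, and their endpoints have absolute value in $[10\kappa/T,\ \kappa D/T]$. Those of the plugs have length at most $1/T$.
\end{lemma}

\begin{proof}
Let $T\to\infty$. By induction on $i$, the numbers $b_i$ stay bounded, $a_i'$, $\xi_i$ and $\xi_i'$ tend to $0$, and $e_i,e_i'$ tend to $h$ or $2h$ according to the parity of $i$. This gives a). The first equation of (\ref{system}) then gives $h\le T\xi_i\le6\kappa h\le1$. Therefore
$$b_{i+3}=\kappa b_{i+2}+\kappa b_{i+1}-b_i+T\xi_i\le2\kappa b_{i+2},$$
which gives b). For c), the two chains start at distances $a_0,a_1\ge10\kappa/T$ from the origin and move away from it. They end at points with $a_i'\le\kappa D/T$. The chord of floor $i$ has length $(\kappa-1)(b_i+b_{i+1})/T\ge h/T$.
\end{proof}

To keep the layers apart, we require, whenever the indices make sense,
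\begin{equation}\label{apart}
\kappa_{c+1}\ge6D_c,\qquad\sigma_{c+1}\ge\sigma_c^{3m_c+6},\qquad\frac{\kappa_1D_1}{T_1}\le1,\qquad\frac{\kappa_{c+1}D_{c+1}}{T_{c+1}}\le\frac{\kappa_c}{T_c}.
\end{equation}
In particular $3h_{c+1}\le h_c/2$, and the $\cX$-chords of all floors and plugs lie in $[-1,1]$. On each line, the chords of the whole family have pairwise disjoint interiors.

\subsection{Junctions and steps of the family}

From (\ref{ends}) and (\ref{system}) we read off the tilts that we need in a layer $c\le r$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
&floor $i$&plug $i$&ceiling $i$\\\hline
along $\cX$&$T/(\kappa-1)$&$-T/(\kappa-1)$&not used\\
along $\cY$&$\varepsilon_i(\kappa+1)/T$&$\varepsilon_iT$&$-\varepsilon_iT$\\\hline
\end{tabular}
\end{center}
The floors of the last layer have tilt $0$ along $\cY$. Thus each plug forms two junctions on $\cX$ with floors, and two junctions on $\cY$ with ceilings. In every layer, floors $i$ and $i+1$ form a junction on $\cY$.

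In every layer $c$, floors $i$ and $i+1$ with $u=b_{i+1}$ form a step of ratio $\kappa_c$ for $\cX$. We call it a \emph{floor step}. Ceilings $i$ and $i+2$ with $u=-\varepsilon_i\sigma_c^{3i+3}$ form a step of ratio $\sigma_c$ for $\cY$. We call it a \emph{ceiling step}. We use three types of pairs:
\begin{itemize}
\item[(I)] a floor--plug junction of a layer $c$ and a floor step of a layer $c'>c$;
\item[(II)] a ceiling--plug junction of a layer $c$ and a ceiling step of a layer $c'>c$;
\item[(III)] a floor--floor junction of any layer and a ceiling step of any layer.
\end{itemize}

\begin{lemma}\label{pairs}
The parameters (\ref{order}), and one number $H$ for each junction, can be chosen so that every pair of type (I), (II) or (III) satisfies the hypotheses of Proposition \ref{box} and has its point $v$ outside all the balls.
\end{lemma}

\begin{proof}
\emph{Type (I).} Unindexed parameters refer to layer $c$, and $M=\kappa_{c'}$. Since $M$ is chosen before $T$, the requirements on $M$ must not depend on $T$.

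We first check (\ref{H}). Use the subscripts $\mathrm F$ and $\mathrm P$ for the floor and the plug of the junction. Their tilts are opposite, so $\Delta_{\mathrm P}/\Delta_{\mathrm F}=|\gamma_{\mathrm P}|/\gamma_{\mathrm F}$. The fraction in the definition of $\lambda$ is nonnegative and at most
$$\frac{\delta_{\mathrm F}}{\gamma_{\mathrm F}}|\gamma_{\mathrm P}|+\delta_{\mathrm P}\le6Dh+9h^2\le\frac12 .$$
Hence $1/2\le\lambda\le2$. We have $T/\kappa\le t\le T$ and, by Lemma \ref{sizes}, $h/T\le d\le1/T\le|x_0|$. It follows that
$$td\ge h/\kappa,\qquad|\zeta|\le(D^2+4)/d\le(D^2+4)\kappa t/h .$$
By (\ref{apart}), the endpoints on $\cX$ of a floor or plug have absolute value at least $10|x_0|$ in an earlier layer, and at most $|x_0|/10$ in a later layer. For $|x-x_0|\le d/10$, a floor or plug therefore satisfies
\begin{equation}\label{others}
f(x)\ge x_0^2/2\ \text{ in any other layer},\qquad f(x)\le2x_0^2\ \text{ in a later layer}.
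\end{equation}
For the two balls of the step, this gives $t^2f(x)\le2\kappa^2D^2$. So (\ref{H}) holds with a number $H$ that depends only on $\kappa_c$ and $m_c$, and we may require $M\ge100H^2$.

We now apply (\ref{value}). The number $u$ is not interior to any $\cY$-chord, so $g(u)\ge0$ for every ball. Moreover $\theta\le8\kappa^2/T^2\le0.08\,x_0^2\le0.08$. The two balls of the junction are covered by Proposition \ref{box}(B). The others fall into three groups.
\begin{itemize}
\item A floor or plug of another layer has $\beta\le1$. By (\ref{others}), $F(v)\ge x_0^2/2-3\theta>0$.
\item The endpoints on $\cX$ of a ceiling have absolute value at least $3$, while $|x_v|\le1.1$. Hence $\beta\ge9$, $f(x_v)\ge\beta/4$ and $F(v)\ge\beta/4-\theta(\beta+2)>0$.
\item Any remaining floor or plug of layer $c$ has its $\cX$-chord at distance at least $h/T$ from $x_0$. If $M\ge4H\kappa/h$, then $|x_v-x_0|\le2H\kappa/(MT)\le h/(2T)$. Also $g(u)/u^2-1\ge-|\gamma|/u\ge-2D/M$. Thus
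$$T^2F(v)\ge\frac{h^2}4-\frac{8\kappa^2(2D+2)}M,$$
which is positive once $M$ is large in terms of $\kappa_c$ and $m_c$.
\end{itemize}

\emph{Types (II) and (III).} The junction is now on $\cY$, at a point $y_0$, and $M=\sigma_{c'}$, where $c'$ is the layer of the step. We claim that there are numbers $H$ and $\eta>0$, depending only on parameters to the left of $\sigma_{c'}$ in (\ref{order}), with two properties. First, the $\cY$-version of (\ref{H}) holds. Second, $y_0$ is at distance at least $\eta$ from the $\cY$-chord of every ball other than the two of the junction.

For type (II), use the subscripts $\mathrm C$ and $\mathrm P$ for the ceiling and the plug, and let unindexed parameters refer to layer $c$. The fraction in the definition of $\lambda$ is at most
$$\frac{\beta_{\mathrm C}}{|\alpha_{\mathrm C}|}|\alpha_{\mathrm P}|+\beta_{\mathrm P}\le\sigma^{3m+5}\,\frac{2\kappa D}T+\Big(\frac{\kappa D}T\Big)^2,$$
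which is at most $1/2$ for large $T$. Hence $\lambda\ge1/2$. The balls of the step satisfy $g(y)\le1$ for $|y-y_0|\le d/10$. Layers $1,\dots,c$ are determined by the parameters up to $T_c$, and only the two chords of the junction contain $y_0$. The $\cY$-chords of later layers lie in $[-h/2,0]\cup[1,\infty)$, whereas $y_0\le-h$. So $H$ and $\eta$ can be chosen in terms of the parameters up to $T_c$.

For type (III), we have $t\le2$, $1\le d\le y_0\le D_{r+1}$, $1\le\lambda\le1+y_0^2$ and $|\zeta|\le2D_{r+1}^2+3$. The balls of the step have their $\cY$-chords in $[-1,0]$, so $g(y)\le4y_0^2$ for $|y-y_0|\le d/10$. Thus $H$ can be chosen in terms of $D_{r+1}$, and we can take $\eta=1$. This proves the claim.

We require $M\ge\max(100H^2,4H/\eta)$, so that $|y_v-y_0|\le\eta/2$. Consider any ball other than the two of the junction. By (\ref{apart}) and the choice of $u$, the endpoints $a,a'$ of its $\cX$-chord have absolute values that are either both at most $|u|/M$ or both at least $2|u|$. In either case
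$$f(u)/u^2=(1-a/u)(1-a'/u)\ge1-2/M .$$
Since $\theta\le H$ and $\delta\le D_{r+1}^2$, the $\cY$-version of (\ref{value}) gives
$$F(v)\ge\frac{\eta^2}4-\frac{2H}M-\frac{(D_{r+1}^2+1)H}{M^2}.$$
This is positive when $\sigma_{c'}$ is large enough.
\end{proof}

\subsection{Counting the voids}

\begin{proof}[Proof of Proposition \ref{config}]
By Lemma \ref{pairs}, each pair of type (I), (II) or (III) gives a void inside its box $\mathcal O$. We check that these boxes are disjoint.

Boxes attached to $\cX$ lie in $z<1/4$, and boxes attached to $\cY$ lie in $z>3/4$. A box attached to a junction at $x_0$ lies in $|x-x_0|<d/10$, while any other junction on $\cX$ is at distance at least $d$ from $x_0$. So different junctions on $\cX$ have disjoint boxes, and the same holds on $\cY$. Finally, the two balls of a floor step are consecutive among all floors in the order of $\gamma$. Those of a ceiling step are consecutive, in the order of $\alpha$, among the ceilings whose $\alpha$ has a given sign. For a fixed junction, and hence a fixed $H$, different steps therefore give disjoint boxes.

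A layer $c\le r$ has $2m_c$ floor--plug junctions and at least $m_c$ floor steps. The last layer has at least $\ell-w$ floor steps. The number of pairs of type (I) is thus at least
$$\sum_{c=1}^r2m_c\Big(\ell-w+\sum_{c<c'\le r}m_{c'}\Big)=2w\ell-w^2-\sum_{c=1}^rm_c^2\ge2w\ell-w^2-rw .$$
These pairs involve only floors and plugs, which proves ii). In the same way there are at least $2w\ell'-w^2-rw$ pairs of type (II). There are at least $\ell$ floor--floor junctions and $\ell'$ ceiling steps, hence at least $\ell\ell'$ pairs of type (III). Adding the three numbers gives i).

For iii), we have $F(0,0,-1)=2+2\beta-\delta$. A floor has $\beta\le1$ and $\delta\ge\kappa_1^3>4$. A ceiling or a plug has $\beta\ge0$ and $\delta<1$. The balls are distinct because their pairs of chords are distinct.
\end{proof}

\section{Bounds for the covering problem}
\label{S4}

\subsection{Upper bounds}

The arguments of this subsection are standard. We include them in order to have the leading constants.

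\begin{lemma}\label{poly}
Let $B$ be a closed ball of $\R^{n+1}$ with boundary $S$, and let $\mathtt P$ be an intersection of $m$ open half-spaces which meets $S$. Let $\Pi$ be the intersection of the closure of $\mathtt P$ with a simplex containing $B$ in its interior. Then $S\cap\mathtt P$ and $\operatorname{int}\Pi\setminus B$ have the same number of components, and this number is at most the number of vertices of $\Pi$.
\end{lemma}

\begin{proof}
Choose a point $o$ interior to both $B$ and $\Pi$. Let $\Omega$ be the set of directions in which the ray from $o$ leaves $B$ strictly before it leaves $\Pi$. Both $S\cap\mathtt P$ and $\partial\Pi\setminus B$ are homeomorphic to $\Omega$, and $\operatorname{int}\Pi\setminus B$ is homeomorphic to $\Omega\times(0,1)$.

Take a point of $\partial\Pi\setminus B$ in the relative interior of a face of positive dimension. Along a line through this point inside the face, the distance to the center of $B$ is nondecreasing in at least one direction. Moving in that direction, we reach a smaller face without entering $B$. Hence each component of $\partial\Pi\setminus B$ contains a vertex.
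\end{proof}

The polytope $\Pi$ has at most $m+n+2$ facets. A $3$-polytope with $j$ facets has at most $2j-4$ vertices, and a $4$-polytope with $j$ facets has at most $j(j-3)/2$ vertices \cite{McMullen}.

\begin{proposition}\label{upper}
We have $K(p,q)\le2pq+q^2+3q+1$. Both $K(p,q)$ and $\nu_3(N)$ are at most $(N+2)(N+5)/2$.
\end{proposition}

\begin{proof}
Under stereographic projection onto a sphere of $\R^4$, the interior and the exterior of a ball become traces of open half-spaces. The second assertion follows from Lemma \ref{poly} with $n=3$ and $m=N$.

For the first, let $\mathbf B_1,\dots,\mathbf B_q$ be the balls of the union, with boundaries $\mathbf S_j$, and let $Z_j=\cI\setminus(\mathbf B_1\cup\dots\cup\mathbf B_j)$. As in \cite[Corollary 2.1]{Runge}, the set $\mathbf S_j\cap Z_{j-1}$ is empty or is cut out of $\mathbf S_j$ by at most $p+j-1$ open half-spaces. By Lemma \ref{poly} with $n=2$, it has at most $2(p+j-1)+4$ components.

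A component of $Z_j$ either is a component of $Z_{j-1}$ or has a boundary point in $\mathbf S_j\cap Z_{j-1}$. Each point of $\mathbf S_j\cap Z_{j-1}$ lies in the closure of exactly one component of $Z_j$, and this component is a locally constant function of the point. So passing from $Z_{j-1}$ to $Z_j$ adds at most $2(p+j-1)+4$ components. Since $Z_0=\cI$ is convex, summing over $j$ gives the bound.
\end{proof}

\subsection{The number of components}

\begin{theorem}\label{main}
Consider balls of arbitrary radii in $\R^3$.

\noindent(A) For $q\ge1$ and $p\ge q+2\lceil\sqrt q\,\rceil+2$,
$$2pq-q^2-q\,(5\lceil\sqrt q\,\rceil+4)\le K(p,q)\le2pq+q^2+3q+1 .$$
For all $p,q\ge1$ we have $K(p,q)=2pq+O(q^2)$.

\noindent(B) The number $\nu_3(N)$, and the number $K(p,q)$ for $p+q=N$ and $1\le p\le2N/5$, lie between
$$\tfrac25N^2-O(N^{3/2})\qquad\text{and}\qquad\tfrac12N^2+O(N).$$
\end{theorem}

\begin{proof}
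The upper bounds are in Proposition \ref{upper}. For the lower bounds, consider $p+q$ closed balls and a point $o$ which is interior to $p$ of them and outside the other $q$. An inversion centered at $o$ is a homeomorphism of $\R^3\cup\{\infty\}$. It sends the exteriors of the first $p$ balls, with $\infty$ included, to open balls. It sends the other $q$ balls to closed balls. The complement of the union is therefore sent to a set $\cI\setminus\cU$, and the voids become distinct components of this set.

(A) Apply Proposition \ref{config} with $w=q$ and $\ell=p-2r-2$, and keep only the floors and plugs. Inversion at $(0,0,-1)$ gives $K(p,q)\ge2q(p-2r-2)-q^2-rq$, as stated. For the smaller values of $p$, both $2pq$ and the upper bound are $O(q^2)$.

(B) We may assume that $N$ is large. Take $w=\lfloor N/5\rfloor$, and choose $\ell,\ell'$ so that there are $\lceil2N/5\rceil$ floors and $N$ balls in all. Then $\ell$ and $\ell'$ are both $2N/5-O(\sqrt N)$. By Proposition \ref{config}, the number of voids is at least
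$$\Big(\frac4{25}+\frac8{25}-\frac2{25}\Big)N^2-O(N^{3/2})=\frac25N^2-O(N^{3/2}).$$
Now move a point $o$ from $(0,0,-1)$ to infinity along a ray which avoids the pairwise intersections of the spheres. Such a ray exists because the spheres are distinct. The number of balls containing $o$ goes from $\lceil2N/5\rceil$ to $0$ and changes by at most one at each crossing. It therefore equals $p$ at some point which is on no sphere, and we invert at this point.
\end{proof}

\begin{remark}
Proposition \ref{config} also applies to intermediate ratios. For $w\ge1$, $\ell,\ell'\ge w$ and $r=\lceil\sqrt w\,\rceil$, inversion at $(0,0,-1)$ gives
$$K(\ell+2r+2,\ \ell'+w+2r+2)\ge\ell\ell'+2w(\ell+\ell')-2w^2-2rw .$$
\end{remark}

\section*{Conclusion}

In dimension three, removing $q=o(p)$ balls from an intersection of $p$ balls leaves $(2+o(1))pq$ components in the worst case. A covering test which keeps one point per component may thus need as many points, to leading order, as the vertex bound for the polyhedra of \cite{Runge}. For $N$ balls of arbitrary radii, the maximum number of voids lies between $(\frac25-o(1))N^2$ and $(\frac12+o(1))N^2$, so the two-group constructions are not optimal. We leave open the exact constant, and whether congruent balls can exceed the constant $\frac14$.

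\appendix
\section{Higher odd dimensions}
\label{App}

A product with a polygon, in the spirit of Lenz's construction, carries the gain over the value $(N/k)^k$ of \cite{EP} to higher dimensions.

\begin{theorem}
For fixed $k\ge2$ and balls of arbitrary radii, $\nu_{2k-1}(N)\ge(\frac85-o(1))(N/k)^k$ as $N\to\infty$.
\end{theorem}

\begin{proof}
We show that, for $n\ge3$ and $m\ge1$,
\begin{equation}\label{lift}
\nu_{n+2}(N+n+3+m)\ge m\,\nu_n(N).
\end{equation}
Start from $N$ balls in $\R^n$ with $\nu_n(N)$ voids. Stereographic projection and Lemma \ref{poly} give a polytope $\Pi\subset\R^{n+1}$, with at most $N+n+2$ facets, such that $\operatorname{int}\Pi\setminus B$ has at least $\nu_n(N)$ components. Here $B$ is the closed unit ball. Choose $\epsilon>0$ such that $\epsilon(\|X\|^2-1)<1/4$ on $\Pi$.

From the space of pairs $(X,s)\in\R^{n+1}\times\R$, remove the closed half-spaces lying beyond the facets of $\Pi\times\R$. Remove also the $m+1$ sets
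$$\epsilon(\|X\|^2-1)+(s-i)(s-i-1)\le0,\qquad i=0,\dots,m,$$
which are balls in the coordinates $(\sqrt\epsilon\,X,s)$. For $j=1,\dots,m$, what remains in the slab $|s-j|\le1/2$ is the set
$$X\in\operatorname{int}\Pi,\qquad|s-j|\,(1-|s-j|)<\epsilon(\|X\|^2-1).$$
This set is bounded, does not reach the boundary of the slab, and projects onto $\operatorname{int}\Pi\setminus B$. We thus obtain at least $m\,\nu_n(N)$ bounded components.

Now invert at a point with $X\in\operatorname{int}\Pi$ and $s$ very negative. All the removed sets become closed balls, and these components become voids. Since $\nu_{n+2}$ is nondecreasing, (\ref{lift}) follows.

To conclude, apply Theorem \ref{main}(B) with $2N/k-O(1)$ balls, and then apply (\ref{lift}) $k-2$ times with $m=N/k-O(1)$. This gives $(\frac25-o(1))(2N/k)^2(N/k)^{k-2}$ voids.
\end{proof}

\end{document}
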